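# The exact exponent in the tail of the supremum of sums of small i.i.d. random variables for an arbitrary class of functions

Claude

*Autonomous unpublished manuscript*

**Summary.** Major estimated the tail of $\sup_f|\sum_{j\le n}f(\xi_j)|$ when the functions $f$ are bounded by 1, have expected absolute value at most $\rho\le n^{-200}$, and form a class with polynomially increasing covering numbers. We treat every countable class bounded by 1, and study estimates valid for all distributions of the i.i.d. sample. For the sums of $|f|$ we determine exactly the infimum of the exponents $L$ for which a tail bound $(An\rho/u)^u\rho^{-L}$ holds with some constant $A$. We also give a necessary and sufficient geometric condition for Major's own estimate, with unspecified constants. Finally, we prove an explicit estimate in which polynomial covering numbers are replaced by an integrable logarithm of the covering numbers. Among covering bounds that are convex on a log-log scale, this condition cannot be weakened.

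## 1. The problem, its motivation, and earlier methods

**The problem.** Throughout, $\mathcal F$ is a non-empty, finite or countable class of measurable functions on $(X,\mathcal X)$ with $|f|\le1$. Let $\xi_1,\dots,\xi_n$ be i.i.d. with distribution $\mu$, and let $0<\rho\le1$. Put

$$\bar Z=\sup\Big|\sum_{j=1}^nf(\xi_j)\Big|,\qquad Z=\sup\sum_{j=1}^n|f(\xi_j)|,$$

where both suprema are over the $f\in\mathcal F$ with $\int|f|\,d\mu\le\rho$. An empty supremum is 0. Clearly $\bar Z\le Z$. We want to find the level at which the tails of these variables begin to decrease, and the rate of the decrease.

Let $\mathcal N(\varepsilon)=\sup_\nu\mathcal N(\varepsilon,\mathcal F,L_1(\nu))$ be the uniform covering number, the supremum being over all probability measures $\nu$. Major [8] considered classes with $\mathcal N(\varepsilon)\le D\varepsilon^{-L}$, where $D,L\ge1$ and all members satisfy $\int|f|\,d\mu\le\rho$. He proved

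$$P(\bar Z\ge u)\le D\rho^{u/50}\qquad\text{if } n\ge2,\quad \rho\le n^{-200},\quad u>41L. \tag{1.1}$$

We give this type of conclusion a name.

**Definition of Property (M).** The class $\mathcal F$ has Property (M) if there are constants $D,K,c,u_0>0$ such that $P(\bar Z>u)\le D\rho^{cu}$ for all $\mu$, $n\ge2$, $\rho\le n^{-K}$ and $u\ge u_0$.

Polynomial covering bounds pass to subclasses, with $2^LD$ in place of $D$. So Major's theorem shows that they imply Property (M).

**Motivation 1.** Estimate (1.1) controls the oscillation of an empirical process on small $L_1$-balls, and it is used for this purpose in [9]. Its hypothesis excludes classes with entropy of order $\varepsilon^{-p}$. One would like to know which classes really have Property (M).

**Motivation 2.** A covering exponent describes the worst class in a family. For a given class the true exponent may be much smaller, and one would like a formula for it.

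**Earlier approaches.** The first approach is chaining with the supremum distance between the functions, as in [17]. Major observes that this fails already for indicators of short intervals.

The second approach rests on Vapnik–Červonenkis type conditions. Talagrand [15] obtained nearly optimal tails under polynomial entropy. Baraud [3] bounded expectations when the level sets have bounded dimension. Portier [12] recently proved relative deviation inequalities in terms of the shatter coefficients of the subgraphs. The local maximal inequalities of Giné and Koltchinskii [7] allow entropy $\varepsilon^{-p}$, but then give levels that grow like a power of $n$. Alon, Hanneke, Moran and Waknine [1] found the optimal additive deviation for a given fat-shattering dimension.

For arbitrary classes and a fixed $\mu$, Park and Pham [11] cover the event that a positive empirical process exceeds a large multiple of its mean by a small family of simple events. None of these results identifies the exponent of a given class or characterizes Property (M).

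We shall see that the first approach gives the right answer if it is applied to the small traces of the class on finite sequences.

## 2. The exponent of a class, and the main result

The exponent is defined in two steps. For $g\in\mathbb R^N$ we write $\|g\|_1=\sum_i|g_i|$. Throughout, $\theta_1,\theta_2,\dots$ are independent exponential random variables with mean 1.

**Definition of the small traces.** For $y\in X^N$ and $r\ge1$, let $\mathcal T(y,r)\subset[0,1]^N$ consist of the zero vector and all vectors $g=(|f(y_1)|,\dots,|f(y_N)|)$, $f\in\mathcal F$, with $\|g\|_1\le r$. Put

$$\mathcal E(y,r)=E\sup_{g\in\mathcal T(y,r)}\sum_{i=1}^N\theta_ig_i .$$

**Definition of the exponent of a class.** The number $\Lambda(\mathcal F)\in[0,\infty]$ is the infimum of those $L\ge0$ for which some $B\ge0$ satisfies

$$\mathcal E(y,r)\le Br+L\log N\qquad\text{for all } N\ge1,\ y\in X^N,\ r\ge1. \tag{2.1}$$

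There is a geometric counterpart. Talagrand's functional of a set $G\subset[0,1]^N$ is

$$\gamma_1(G)=\inf\,\sup_{g\in G}\sum_{k\ge0}2^k\min_{h\in A_k}\|g-h\|_\infty ,$$

where the infimum is over sets $A_k\subset\mathbb R^N$ with $|A_0|=1$ and $|A_k|\le2^{2^k}$. Define $\Gamma(\mathcal F)$ like $\Lambda(\mathcal F)$, with $\gamma_1(\mathcal T(y,r))$ on the left of (2.1).

**Main theorem.** *Let $\mathcal F$ be any finite or countable class with $|f|\le1$.*

*(a) If (2.1) holds, then with $A=16e^{6B+L}$,*

$$P(Z>u)\le\Big(\frac{An\rho}{u}\Big)^u\rho^{-L}\qquad\text{for all }\mu,\ n\ge1,\ 0<\rho\le1,\ u\ge1. \tag{2.2}$$

*(b) Conversely, if (2.2) holds with some $A>0$ and $L\ge0$, then $\Lambda(\mathcal F)\le L$. Hence $\Lambda(\mathcal F)$ is exactly the infimum of the exponents possible in (2.2).*

*(c) With a universal constant $C_0$, we have $\Gamma(\mathcal F)/C_0\le\Lambda(\mathcal F)\le16\,\Gamma(\mathcal F)$.*

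*(d) $\Lambda(\mathcal F)<\infty$ if and only if there is a constant $B'$ with $EZ\le B'(n\rho+\log\frac2\rho)$ for all $\mu,n,\rho$.*

Since $(A/u)^u\le e^{A/e}$, inequality (2.2) gives $P(Z>u)\le e^{A/e}n^u\rho^{u-L}$. Thus $\Lambda(\mathcal F)<\infty$ implies Property (M). By part (d), a bound on the expectation alone already implies a tail estimate of the form (2.2). The value of $A$ has not been optimized.

## 3. An example illustrating the Main theorem

Let $X=\mathbb N$ and $1\ge w_1\ge w_2\ge\dots\ge0$. Let $\mathcal F_w$ consist of the functions $\sum_{j\in S}w_j1_{\{x_j\}}$, where $S$ is finite and the points $x_j$ are distinct. Major's example, the indicators of sets with at most $d$ elements, is the case of $d$ ones followed by zeros. We claim that

$$\Lambda(\mathcal F_w)=\sum_jw_j .$$

The $j$-th largest of $\theta_1,\dots,\theta_N$ has expectation $\sum_{i=j}^N1/i\ge\log(N/j)$. So for distinct points $y_i$ and $m\le N$ we have $\mathcal E(y,m)\ge\sum_{j\le m}w_j\log(N/j)$. Letting $N\to\infty$, and then $m\to\infty$, gives the lower bound.

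For the upper bound let $0<s<1$, $\beta=s^{-1}\log\frac1{1-s}$ and $T_x=\sum_{i:\,y_i=x}(\theta_i-\beta)$. Then $Ee^{sT_x}=1$, whence $E\max_xT_x^+\le s^{-1}\log(N+1)$. Therefore

$$\mathcal E(y,r)\le\beta r+s^{-1}\log(N+1)\sum_jw_j,$$

and we let $s\to1$.

Take $w_j=j^{-2}$ for $j\le d$, and $w_j=0$ afterwards. Under the uniform measure on $R$ points the class contains $\binom Rd$ functions at mutual distances at least $w_d/R$. So every covering exponent is at least $d$, and (1.1) starts only above $41d$. The true exponent is less than 2. If $w_j=j^{-2}$ for all $j$, then (1.1) does not apply at all, while the exponent is $\pi^2/6$.

## 4. The conditions that can replace polynomial covering numbers

Property (M) asks for less than (2.2), because it concerns only very small $\rho$. It also has an exact characterization.

**Theorem A.** *The class $\mathcal F$ has Property (M) if and only if there are $0<\alpha<1$, $B>0$ and $N_0$ with the following property. For all $N\ge N_0$ and $y\in X^N$ there is a set $G\subset[0,1]^N$ such that*

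1. *every vector of $\mathcal T(y,N^\alpha)$ is coordinatewise at most some vector of $G$;*
2. *$\|g\|_1\le N^{1-\alpha}$ for all $g\in G$;*
3. *$\gamma_1(G)\le B\log N$.*

The two properties really differ. Consider the functions $x^{-1/2}1_S(x)$ on $\mathbb N$, with $S$ finite. Given $y$, put $g_i=1$ if $y_i\le N^{1/2}$ and this value occurs at most $N^{1/3}$ times in $y$. Otherwise put $g_i=N^{-1/4}$. The set $G=\{g\}$ satisfies conditions 1–3 with $\alpha=1/12$ for large $N$, so the class has Property (M).

On the other hand, take $y=(N+1,\dots,2N)$, $m=\lceil N^{3/4}\rceil$ and $r=m/\sqrt N$. Choosing the $m$ largest $\theta_i$ gives $\mathcal E(y,r)\ge2^{-1/2}r\log(N/m)$. Hence $\Lambda(\mathcal F)=\infty$.

The last result is an explicit estimate in terms of covering numbers. Put

$$J_n=\int_0^1\min\{n,\log\mathcal N(\varepsilon)\}\,d\varepsilon,\qquad J=\int_0^1\log\mathcal N(\varepsilon)\,d\varepsilon .$$

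**Theorem B.** *(a) For every class $\mathcal F$, all $\mu,n,\rho$, and all positive $u\ge33J_n$,*

$$P(Z\ge u)\le\Big(\frac{e^2n}{u}\Big)^u(4\rho)^{u-33J_n}.$$

*In particular $\Lambda(\mathcal F)\le33J$, and*

$$P(Z\ge u)\le\rho^{u/6}\qquad\text{if } n\ge2,\quad\rho\le n^{-200},\quad u\ge\max(1,41J_n). \tag{4.1}$$

*(b) If $\mathcal N(\varepsilon)\le D\varepsilon^{-L}$ on $(0,1]$ with $D,L\ge1$, then for $u\ge L$,*

$$P(Z\ge u)\le D\Big(\frac{16u}\rho\Big)^L\Big(\frac{11n\rho}u\Big)^u .$$

*In particular $\Lambda(\mathcal F)\le L$, and $P(Z\ge u)\le D\rho^{2u/5}$ if $n\ge2$, $\rho\le n^{-200}$ and $u\ge2L$.*

*(c) Let $H:(0,1]\to[0,\infty)$ be non-increasing, with $H(1)=0$ and $s\mapsto H(e^{-s})$ convex. There is a class with $\log\mathcal N\le H$ such that for all $n$ and $\rho$ some $\mu$ satisfies*

$$\bar Z\ge\frac1{48}\int_0^1\min\{n,H(\varepsilon)\}\,d\varepsilon-\frac18\qquad\text{with probability 1}.$$

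Part (b) is included to show that (1.1) is contained in our results. By (a) and (c), for a function $H$ as in (c), the bound $\log\mathcal N\le H$ forces Property (M) if and only if $\int_0^1H<\infty$.

For $H(\varepsilon)=\varepsilon^{-p}-1$ and $\rho\le n^{-200}$, the worst possible level is therefore bounded if $p<1$. As $n\to\infty$, it has order $\log n$ if $p=1$ and order $n^{1-1/p}$ if $p>1$. An entropy integral without a square root, for a supremum-type metric, also appears in online regression [6].

## 5. The proof of the Main theorem

For the upper bound we regard the sample as a random subset of a longer sequence, and compare the selection variables with exponential ones. For the converse we apply (2.2) to a measure with random exponential weights.

The first lemma is a version of the classical argument with a large auxiliary sample.

**Lemma 5.1.** *Let $N\ge2n$ and $u>0$. Let $\delta_1,\dots,\delta_N$ be independent Bernoulli variables with mean $p=2n/N$. There is a $y\in X^N$ for which the following event has probability at least $\frac14P(Z>u)$: some $f\in\mathcal F$ satisfies*

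$$u<\sum_i\delta_i|f(y_i)|\le3n,\qquad\sum_i(1-\delta_i)|f(y_i)|\le2N\rho .$$

*Proof.* Let $y_1,\dots,y_N$ be i.i.d. with distribution $\mu$, independent of the $\delta_i$. By Chebyshev's inequality, $n\le\sum\delta_i\le3n$ with probability at least $1-2n/(n+1)^2\ge\frac12$. Condition on such a value of $\delta$.

With probability at least $P(Z>u)$, some $f$ with $\int|f|\,d\mu\le\rho$ has $\sum\delta_i|f(y_i)|>u$. Take the first such $f$ in a fixed enumeration. It does not depend on the points $y_i$ with $\delta_i=0$. So by Markov's inequality the second requirement holds with conditional probability at least $\frac12$. Fubini's theorem now gives a fixed $y$. ∎

The next lemma is an analogue of Vitale's Gaussian inequality [18]. It is tensorized in the manner of Maurey [10].

**Lemma 5.2.** *Let $\delta_i$ be independent Bernoulli variables with mean $p\in(0,1)$. For every non-empty $G\subset[0,1]^N$,*

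$$P\Big(\sup_{g\in G}\sum_i\delta_ig_i>u\Big)\le p^u\exp\Big(E\sup_{g\in G}\sum_i\theta_ig_i\Big).$$

*Proof.* Put $\lambda=\log(1/p)$. We first show that every non-decreasing 1-Lipschitz function $\varphi$ on $[0,\infty)$ satisfies

$$\log Ee^{\varphi(\lambda\delta_1)}\le E\varphi(\theta_1). \tag{5.1}$$

We may assume $\varphi(0)=0$. Let $b=\varphi(\lambda)\in[0,\lambda]$. Then $\varphi(x)\ge\min\{b,(x-\lambda+b)^+\}$, so

$$E\varphi(\theta_1)\ge\int_0^be^{-(\lambda-b+s)}\,ds=p(e^b-1)\ge\log\big(1+p(e^b-1)\big).$$

This is (5.1).

The function $F(x)=\sup_G\sum x_ig_i$ is non-decreasing and 1-Lipschitz in each coordinate. The same is true of

$$F_m(x_{m+1},\dots,x_N)=EF(\theta_1,\dots,\theta_m,x_{m+1},\dots,x_N).$$

Applying (5.1) to the $m$-th coordinate gives

$$Ee^{F_{m-1}(\lambda\delta_m,\dots,\lambda\delta_N)}\le Ee^{F_m(\lambda\delta_{m+1},\dots,\lambda\delta_N)}.$$

Hence $Ee^{F(\lambda\delta)}\le e^{EF(\theta)}$, and Markov's inequality finishes the proof. ∎

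**Proof of part (a).** We may assume $An\rho<u$, since otherwise the bound is at least 1. Put $N=\lceil u/\rho\rceil$. Then $N\ge2n$, $N\rho\le2u$, and

$$q:=e^{6B}p\le2e^{6B}n\rho/u\le\tfrac12 .$$

Take $y$ from Lemma 5.1. On the event of that lemma, $\sum\delta_i|f(y_i)|\in(mu,(m+1)u]$ for some integer $m\ge1$. The trace of $|f|$ then has norm at most $(m+5)u\le6mu$. Lemma 5.2, applied to $\mathcal T(y,6mu)$, and (2.1) give

$$P(Z>u)\le4\sum_{m\ge1}p^{mu}e^{6Bmu}N^L\le8N^Lq^u .$$

Finally $8\le8^u$ and $N^L\le(2u)^L\rho^{-L}\le e^{Lu}\rho^{-L}$. This yields (2.2). ∎

**Lemma 5.3.** *Suppose that $EZ\le B_1n\rho+B_2+B_3\log(1/\rho)$ for all $\mu,n,\rho$, with non-negative constants. Let $\tau>0$ and $\kappa=\log(1+1/\tau)$. Then for all $N$, $y\in X^N$ and $r\ge1$,*

$$(1-B_1\tau\kappa)\,\mathcal E(y,r)\le\kappa\,(r+B_1\tau+B_2+B_3\log N). \tag{5.2}$$

*Proof.* Write $G=\mathcal T(y,r)$, $\Sigma=\sum_{i\le N}\theta_i$ and $R=\sup_G\sum\theta_ig_i\le\Sigma$. Given $\theta$, let $\mu$ put mass $\theta_i/\Sigma$ at $y_i$ for each $i$, and let $\rho=\max(R/\Sigma,1/N)$. Every $f$ for which the trace of $|f|$ lies in $G$ satisfies $\int|f|\,d\mu\le\rho$.

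Given $\theta$, let $m_1,\dots,m_N$ be independent Poisson variables with means $\tau\theta_i$. Conditionally on $\theta$ and on $n=\sum m_i$, they are the occupation numbers of a sample of $n$ indices with probabilities $\theta_i/\Sigma$. So the hypothesis bounds the conditional expectation of $\sup_G\sum m_ig_i$ by $B_1n\rho+B_2+B_3\log N$. This bound is trivial for $n=0$. Since $E(n\rho\mid\theta)=\tau\Sigma\rho\le\tau(R+\Sigma/N)$, we get

$$E\sup_G\sum m_ig_i\le B_1\tau(\mathcal E(y,r)+1)+B_2+B_3\log N .$$

Unconditionally the $m_i$ are independent, and $P(m_i=k)=\tau^k/(1+\tau)^{k+1}$. This is the distribution of $\lfloor\theta_i/\kappa\rfloor$. Hence the left side is at least $\mathcal E(y,r)/\kappa-r$, and (5.2) follows. ∎

**Proof of parts (b) and (d).** Assume (2.2). Let $\lambda\ge1$ and put

$$u_1=Ae^\lambda n\rho+1+\frac L\lambda\log\frac1\rho .$$

For $u\ge u_1$ we have $P(Z>u)\le e^{-\lambda u}\rho^{-L}\le e^{-\lambda(u-u_1)}$. Therefore

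$$EZ\le Ae^\lambda n\rho+2+\frac L\lambda\log\frac1\rho. \tag{5.3}$$

Apply Lemma 5.3 with $\tau=\lambda^{-2}e^{-\lambda}$. As $\lambda\to\infty$ we have $\kappa/\lambda\to1$ and $B_1\tau\kappa=A\kappa/\lambda^2\to0$. The coefficient of $\log N$ in the resulting bound on $\mathcal E(y,r)$ is

$$\frac{L\kappa/\lambda}{1-A\kappa/\lambda^2}\longrightarrow L .$$

For fixed $\lambda$ the other terms are at most a constant times $r$, because $r\ge1$. This proves (b).

If $\Lambda(\mathcal F)<\infty$, then part (a) and (5.3) give the expectation bound in (d). Conversely, that bound implies (2.1) by Lemma 5.3, with $\tau$ so small that $B_1\tau\kappa\le\frac12$. ∎

For part (c), and again for Theorem A, we need a chaining estimate. Positivity allows us to use the supremum distance alone.

**Lemma 5.4.** *Let $\eta_1,\dots,\eta_N\ge0$ be independent with $Ee^{\eta_i}\le e^a$. Let $G\subset[0,1]^N$ be non-empty, with $\|g\|_1\le r$ on $G$. There is a random variable $\zeta\ge0$ with $P(\zeta>s)\le e^{-s}$ for all $s$ such that*

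$$\sup_{g\in G}\sum_i\eta_ig_i\le2ar+8\gamma_1(G)+10+\zeta .$$

*Proof.* Choose sets $A_k$ such that $\Delta_k(g)=\min_{h\in A_k}\|g-h\|_\infty$ satisfies $\sum_k2^k\Delta_k(g)\le\gamma_1(G)+1$ on $G$. For $h\in\mathbb R^N$ put

$$W(h)=\sup_{s\in\mathbb R}\sum_{i:\,h_i>s}(\eta_i-a).$$

Order the coordinates by decreasing $h_i$. The exponentials of the partial sums of $\eta_i-a$ form a non-negative supermartingale starting at 1. Hence $P(W(h)>x)\le e^{-x}$. The variable

$$\zeta=\sup_k\max_{h\in A_k}\big(W(h)-2^{k+1}\big)^+$$

thus satisfies $P(\zeta>s)\le e^{-s}\sum_k(2/e^2)^{2^k}\le e^{-s}$ for $s\ge0$.

Fix $g\in G$ and $0<t<1$. Let $k(t)$ be the least $k$ with $\Delta_k(g)\le t/4$, and let $h\in A_{k(t)}$ be nearest to $g$. Then

$$\{i:g_i>t\}\subset\{i:h_i>3t/4\}\subset\{i:g_i>t/2\}.$$

Since the $\eta_i$ are non-negative,

$$\sum_{i:\,g_i>t}\eta_i\le a\,|\{i:g_i>t/2\}|+2^{k(t)+1}+\zeta .$$

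Also $2^{k(t)}\le1+\sum_k2^k1_{\{t<4\Delta_k(g)\}}$. Integration over $t\in(0,1)$ proves the lemma. ∎

**Proof of part (c).** Lemma 5.4 with $\eta_i=\theta_i/2$ and $a=\log2$ gives

$$\mathcal E(y,r)\le3r+16\gamma_1(\mathcal T(y,r))+22 .$$

So $\Lambda(\mathcal F)\le16\Gamma(\mathcal F)$.

For the other inequality we use the following part of Talagrand's theorem on canonical exponential processes [16]; see also [17, Chapter 5]. *There is a universal $C_0$ such that every non-empty bounded $G\subset\mathbb R^N$ satisfies*

$$\gamma_1(G)\le C_0\,E\sup_{g\in G}\sum_i\epsilon_i\theta_ig_i,$$

*where the $\epsilon_i$ are independent random signs, independent of the $\theta_i$.* For $G=\mathcal T(y,r)$ all coordinates are non-negative, so the right side is at most $C_0\mathcal E(y,r)$. The Main theorem is proved. ∎

## 6. The proof of Theorem A

**Sufficiency.** Choose $K$ so large that $N\ge n^K$ and $n\ge2$ imply $N\ge N_0$ and $2n\le N^{\alpha/2}$. Then also $3n+4\le N^\alpha$.

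Let $\rho\le n^{-K}$ and $N=\lceil1/\rho\rceil$, and take $y$ from Lemma 5.1. For the function $f$ appearing in that lemma, the trace of $|f|$ has norm at most $3n+4\le N^\alpha$. So it is dominated by a vector of the set $G$ belonging to $y$, and

$$P(Z>u)\le4P\Big(\sup_{g\in G}\sum_i\delta_ig_i>u\Big).$$

Apply Lemma 5.4 with $\eta_i=\frac\alpha2\delta_i\log N$, $a=pN^{\alpha/2}$ and $r=N^{1-\alpha}$. Here $ar=2nN^{-\alpha/2}\le1$. For $u\ge32B/\alpha$ we obtain

$$P(Z>u)\le4e^{12}N^{8B-\alpha u/2}\le4e^{12}\rho^{\alpha u/4}.$$

This gives Property (M).

**Necessity.** We encode each trace by a greedily chosen sequence of coordinates. The idea of such short codes comes from the container method [2, 14].

Assume Property (M), with $K\ge1$ as we may. Put

$$\alpha=\frac1{8K},\qquad k=\lceil N^{2\alpha}\rceil,\qquad n=k^3,\qquad\rho=N^{\alpha-1},\qquad b=\lceil N/k\rceil .$$

Let $N$ be large, in terms of the constants in (M) only. Then $\rho\le n^{-K}$, $n\rho\le\frac14$, $k+1\le N$, $b\le2N/k\le N/2$, $ke^{-k}\le\frac14$ and $D\rho^{cu_0}<\frac14$.

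Fix $y\in X^N$ and let $\mu$ be its empirical measure. Let $V$ consist of 0 and those signed traces $\pm(f(y_i))_{i\le N}$ whose norm is at most $N^\alpha$. For a sequence of $k$ indices from $\{1,\dots,N\}$ define

$$v(i_1,\dots,i_k)=\sup_{a\in V}\sum_{l=1}^ka_{i_l}.$$

For shorter sequences $s$ we proceed by backward induction. Let $Q_s$ be a set of $b$ indices $i$ with the largest values of $v(s,i)$, and put $v(s)=\min_{i\in Q_s}v(s,i)$. Thus

$$v(s,i)\ge v(s)\ \text{ for } i\in Q_s,\qquad v(s,i)\le v(s)\ \text{ for } i\notin Q_s. \tag{6.1}$$

*Step 1: $v(\emptyset)\le u_0+2$.* Generate the sample from $n$ independent uniform indices, divided into $k$ blocks of length $k^2$. In the $l$-th block select the first index belonging to $Q_{(i_1,\dots,i_{l-1})}$, and call it $i_l$. All selections succeed with probability at least $1-k(1-1/k)^{k^2}\ge\frac34$.

In that case (6.1) gives a vector $a\in V$, depending only on $(i_1,\dots,i_k)$, with $\sum_la_{i_l}\ge v(\emptyset)-1$. Condition on the selected indices and their positions. Each remaining index is uniform either on all $N$ indices or on the complement of a set of size $b\le N/2$. So the sum of $|a_i|$ over the remaining indices has conditional expectation at most $2n\rho\le\frac12$. It is at most 1 with conditional probability at least $\frac12$.

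Hence $P(\bar Z\ge v(\emptyset)-2)\ge\frac38$. Since $P(\bar Z>u_0)<\frac14$, the claim follows.

*Step 2: the dominating vectors.* Fix $a\in V$ and put $s_0=\emptyset$. For $l=1,\dots,k$ let $i_l$ maximize $a_i$ over $i\notin Q_{s_{l-1}}$, and put $s_l=(s_{l-1},i_l)$. By (6.1) and Step 1,

$$\sum_la_{i_l}\le v(s_k)\le u_0+2 .$$

A maximum is at least an average, so $a_{i_l}\ge-N^\alpha/(N-b)\ge-2\rho$.

Put $w_0=1$, and let $w_l$ be $\min_{m\le l}a_{i_m}^+$ rounded up to a multiple of $1/k$. This sequence is non-increasing, and

$$\sum_{l=1}^kw_l\le u_0+2+2k\rho+1\le W:=u_0+4. \tag{6.2}$$

Let $l(i)$ be the least $l<k$ with $i\in Q_{s_l}$, and let $l(i)=k$ if there is none. Define $g^a_i=w_{l(i)}$. For $1\le m\le l(i)$ we have $i\notin Q_{s_{m-1}}$, and so $a_i\le a_{i_m}$. Hence $a\le g^a$ coordinatewise.

Each value $l<k$ is taken by $l(\cdot)$ at most $b$ times, and $w_k\le W/k$. Therefore

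$$\|g^a\|_1\le b(1+W)+NW/k\le(3W+2)N^{1-2\alpha}.$$

Let $G=\{\max(g^a,g^{-a}):a\in V\}$, with the maximum taken coordinatewise. This set satisfies condition 1, and for large $N$ it satisfies condition 2.

*Step 3: the estimate of $\gamma_1(G)$.* For $1\le m\le k$, the vector $(w_{\min(l(i),m)})_{i\le N}$ is determined by $i_1,\dots,i_m$ and $w_1,\dots,w_m$. So it has at most $(N(k+1))^m\le N^{2m}$ possible values. It is within $w_m$ of $g^a$ in the supremum norm, and equals $g^a$ if $m=k$.

Do the same for $-a$, with weights $w'_m$, and take the coordinatewise maximum. We obtain sets $G_m$ with $|G_m|\le N^{4m}$ that approximate $\max(g^a,g^{-a})$ within $w_m+w'_m$, and $G_k=G$. Put $G_m=G$ for $m>k$.

Let $j_0$ be the least integer with $2^{j_0}\ge4\log_2N$. Take $A_j=\{0\}$ for $j<j_0$, and $A_{j_0+j}=G_{2^j}$ for $j\ge0$. These sets have admissible sizes. By monotonicity and (6.2), $\sum_{2^j<k}2^jw_{2^j}\le2W$, and likewise for $w'$. Hence

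$$\gamma_1(G)\le2^{j_0}(1+4W)\le8(1+4W)\log_2N .$$

Theorem A is proved. ∎

## 7. The proof of Theorem B

For (a) and (b) we may assume $f\ge0$, since passing to $|f|$ does not increase covering numbers. We treat each level $t\in(0,1]$ separately, and combine the levels by Jensen's inequality.

For $y\in X^N$, let $\mathcal S_t(y)$ be the family of sets $S\subset\{1,\dots,N\}$ for which some $f\in\mathcal F$ satisfies

$$f(y_i)\ge t\ \text{ for } i\in S,\qquad f(y_i)\le t/4\ \text{ for } i\notin S .$$

Two thresholds are a standard device for real-valued classes [1, 4]. The following count is a weighted form of the sampling argument of Clarkson and Shor [5].

**Lemma 7.1.** *Let $T>0$. Let $Y$ be a sequence of i.i.d. points with distribution $\mu$, whose length is an independent Poisson variable with mean $T$. Put*

$$U_t=\sup_{f\in\mathcal F}\,(1+T/n)^{|\{j\le n:\,f(\xi_j)\ge t\}|}\,e^{-T\mu(f>t/4)} .$$

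*Then $EU_t\le E|\mathcal S_t(Y)|$ and $EU_t\le\sum_{m\le n}T^m/m!$.*

*Proof.* Let $\phi_m(x_1,\dots,x_m)\in[0,1]$ be the supremum of $e^{-T\mu(f>t/4)}$ over the $f$ with $f(x_i)\ge t$ for all $i\le m$. Expanding the power as a sum over subsets gives

$$EU_t\le\sum_{m\le n}\binom nm\Big(\frac Tn\Big)^m\int\phi_m\,d\mu^m\le\sum_{m\le n}\frac{T^m}{m!}\int\phi_m\,d\mu^m .$$

This proves the second inequality. For i.i.d. points $y_i$, exchangeability gives

$$E|\mathcal S_t(Y)|=\sum_{m\ge0}\frac{T^m}{m!}\sum_{k\ge0}e^{-T}\frac{T^k}{k!}\,P\big(\{1,\dots,m\}\in\mathcal S_t(y_1,\dots,y_{m+k})\big).$$

Condition on $y_1,\dots,y_m$, and take any $f$ that is at least $t$ at these points. The conditional probability is at least $\mu(f\le t/4)^k$, so the inner sum is at least $e^{-T\mu(f>t/4)}$. Taking the supremum over such $f$, and integrating, proves the first inequality. ∎

**Lemma 7.2.** *The family $\mathcal S_t(y)$ shatters no set with more than $d(t)=\frac{33}8\log\mathcal N(t/8)$ elements.*

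*Proof.* Let $I$ be shattered, with $|I|=d\ge1$. Let $\nu$ be the empirical measure of $(y_i)_{i\in I}$, and take a smallest $t/8$-cover of $\mathcal F$ in $L_1(\nu)$. Let $\psi$ be 0 below $t/4$, 1 above $t$, and linear in between. Its Lipschitz constant is $4/(3t)$. So for every $S\subset I$ there is a function $g$ in the cover such that the numbers $q_i=\psi(g(y_i))$ satisfy

$$\sum_{i\in I}|1_S(i)-q_i|\le d/6 .$$

For a fixed $g$, the number of such sets $S$ is at most

$$5^{d/6}\prod_{i\in I}(5^{-q_i}+5^{q_i-1})\le5^{d/6}(6/5)^d,$$

by convexity in $q_i$. Hence $\log\mathcal N(t/8)\ge d(\log\frac53-\frac16\log5)\ge8d/33$. ∎

**Proof of parts (a) and (b).** We may assume that $u\le n$ and that some $f$ has $\int f\,d\mu\le\rho$, since otherwise the probability is 0. We may also assume $\rho\le\frac14$, since otherwise both bounds are at least 1. Put $T=u/(4\rho)\ge u$.

For each $f$ we have

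$$\int_0^1|\{j:f(\xi_j)\ge t\}|\,dt=\sum_jf(\xi_j),\qquad\int_0^1\mu(f>t/4)\,dt\le4\int f\,d\mu .$$

Consequently $(1+T/n)^Ze^{-u}\le\exp\int_0^1\log U_t\,dt$. Note that $e^{-T}\le U_t\le e^T$. By Jensen's inequality,

$$E\exp\int_0^1\log\frac{U_t}{EU_t}\,dt\le E\int_0^1\frac{U_t}{EU_t}\,dt=1 .$$

Markov's inequality now gives

$$P(Z\ge u)\le\Big(\frac{4en\rho}u\Big)^u\exp\int_0^1\log EU_t\,dt. \tag{7.1}$$

Sauer's lemma [13] states that a family of subsets of an $N$-set that shatters no set of more than $d$ elements has at most $\sum_{m\le d}\binom Nm$ members. For the Poisson length $N$ of $Y$ we have $E\binom Nm=T^m/m!$. So Lemmas 7.1 and 7.2 give

$$EU_t\le\sum_{m\le\min(n,d(t))}\frac{T^m}{m!}\le e^u(4\rho)^{-\min(n,d(t))}.$$

Since $\int_0^1\min(n,d(t))\,dt\le33J_n$, the first inequality in (a) follows from (7.1).

It implies (2.2) with $A=4e^2$ and $L=33J$, because for $u<33J$ that inequality is trivial. Hence $\Lambda(\mathcal F)\le33J$ by the Main theorem.

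Under the conditions of (4.1) we have $e^2n/u\le n^4\le\rho^{-1/50}$, $4\rho\le\rho^{0.99}$ and $u-33J_n\ge8u/41$. As $0.99\cdot\frac8{41}-\frac1{50}>\frac16$, (4.1) follows.

For (b), let $y$ have length $N\ge1$. Functions realizing different members of $\mathcal S_t(y)$ are at distance at least $3t/(4N)$ in $L_1$ of the empirical measure. So $|\mathcal S_t(y)|\le D(3N/t)^L$. For every $N\ge0$ we therefore have

$$|\mathcal S_t(y)|\le D(3T/t)^Le^{LN/T}.$$

Since $L\le T$, the Poisson length satisfies $Ee^{LN/T}=\exp(T(e^{L/T}-1))\le e^{2L}$. Thus

$$\exp\int_0^1\log EU_t\,dt\le D(3e^3T)^L\le D(16u/\rho)^L,$$

and (7.1) proves the inequality in (b).

Its right side is at most $D(176n/u)^uu^L\rho^{u-L}$. Since $Du^L\le(De^L)^u$, this gives (2.2), and so $\Lambda(\mathcal F)\le L$. The right side is also at most $D(176n)^u\rho^{u-L}$. For $n\ge2$ we have $176n\le n^9$, which gives the last statement of (b). ∎

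**Proof of part (c).** For $m\ge1$ put

$$\ell_m=H(2^{-m})-H(2^{-m+1}),\qquad q_m=\lfloor\ell_m/3\rfloor,\qquad d_m=q_m-q_{m-1},$$

where $q_0=0$. By convexity, $d_m\ge0$. Let $w$ be the non-increasing sequence in which $2^{-m-2}$ occurs $d_m$ times, completed by zeros if necessary. Take the class $\mathcal F_w$ of Section 3. Its members have the form $\sum_m2^{-m-2}1_{S_m}$, with disjoint sets $S_m$ and $|S_m|\le d_m$.

We first bound its covering numbers. Let $2^{-M-1}<\varepsilon\le2^{-M}$, and fix $\nu$. Discard the sets $S_m$ with $m>M$. For $m\le M$ with $d_m\ge1$, remove from $S_m$ the points of mass at most $\sigma_m/d_m$, where $\sigma_m=4^{m-M-1}$. The resulting function belongs to $\mathcal F_w$, and the $L_1(\nu)$ error is at most

$$2^{-M-3}+\sum_{m\le M}2^{-m-2}\sigma_m\le2^{-M-2}<\varepsilon .$$

The remainder of $S_m$ has at most $d_m$ elements, chosen from a fixed set of at most $d_m/\sigma_m$ points. This leaves at most $(e/\sigma_m)^{d_m}$ possibilities. Hence

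$$\log\mathcal N(\varepsilon)\le3\sum_{m\le M}d_m(M-m+1)=3\sum_{m\le M}q_m\le H(2^{-M})\le H(\varepsilon).$$

Now let $\mu$ be uniform on at least $n/\rho$ points. Given the sample, put $f(x)=\max\{w_j:j\le n,\ \xi_j=x\}$, and $f=0$ outside the sample. Then $f\in\mathcal F_w$ and $\int f\,d\mu\le\rho$. Therefore

$$\bar Z\ge\sum_{j\le n}w_j=\sum_{m\ge1}2^{-m-3}\min(n,q_m)\ge\frac1{24}\sum_{m\ge1}2^{-m}\min(n,\ell_m)-\frac18 .$$

On the other hand,

$$\int_0^1\min(n,H(\varepsilon))\,d\varepsilon\le\sum_{m\ge1}2^{-m}\sum_{j\le m}\min(n,\ell_j)=2\sum_{j\ge1}2^{-j}\min(n,\ell_j).$$

These two inequalities give (c). Theorem B is proved. ∎

## References

[1] N. Alon, S. Hanneke, S. Moran, T. Waknine, Uniform convergence at optimal rate and scale. arXiv:2610.24336 (2026).

[2] J. Balogh, R. Morris, W. Samotij, Independent sets in hypergraphs. J. Amer. Math. Soc. 28 (2015).

[3] Y. Baraud, Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. arXiv:1411.5571.

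[4] P. L. Bartlett, P. M. Long, Prediction, learning, uniform convergence, and scale-sensitive dimensions. J. Comput. System Sci. 56 (1998).

[5] K. L. Clarkson, P. W. Shor, Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4 (1989).

[6] I. Doron-Arad, I. Mehalel, E. Mossel, Online realizable regression and applications for ReLU networks. arXiv:2602.19172 (2026).

[7] E. Giné, V. Koltchinskii, Concentration inequalities and asymptotic results for ratio type empirical processes. Ann. Probab. 34 (2006).

[8] P. Major, Sharp estimate on the supremum of a class of sums of small i.i.d. random variables. Lecture of 7 October 2015; full version arXiv:1407.1224.

[9] P. Major, On the tail behaviour of the distribution function of the maximum for the partial sums of a class of i.i.d. random variables. arXiv:1407.1234.

[10] B. Maurey, Some deviation inequalities. Geom. Funct. Anal. 1 (1991).

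[11] J. Park, H. T. Pham, On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. Ann. of Math. 199 (2024).

[12] F. Portier, A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719 (2026).

[13] N. Sauer, On the density of families of sets. J. Combin. Theory Ser. A 13 (1972).

[14] D. Saxton, A. Thomason, Hypergraph containers. Invent. Math. 201 (2015).

[15] M. Talagrand, Sharper bounds for Gaussian and empirical processes. Ann. Probab. 22 (1994).

[16] M. Talagrand, The supremum of some canonical processes. Amer. J. Math. 116 (1994).

[17] M. Talagrand, The Generic Chaining. Springer, 2005.

[18] R. A. Vitale, The Wills functional and Gaussian processes. Ann. Probab. 24 (1996).
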